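\documentclass[a4paper,fleqn,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\OWA}{OWA}
\DeclareMathOperator{\env}{env}

\begin{document}

\title{Convex hulls and strongest formulations for\\ Ordered Weighted Average Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Ordered Weighted Average (OWA) aggregates $p$ costs by weighting their sorted values. For general weights it is not convex, and its integer programming formulations rely on bounds on the costs. Fern\'andez, Pozo and Puerto proposed two families of facets for the polyhedron of the basic formulation. In this paper one of these families is corrected, and the whole polyhedron is described when the costs range over an arbitrary box. The description has size $2^{O(p)}$, and size $2^{\Omega(p)}$ is necessary for every combinatorial object having a solution with distinct costs. Two smaller formulations are then shown to attain the convex envelope of the OWA, which is the best relaxation that the bounds allow. The first has size $O(p^3)$ and applies to all weights whenever no two cost intervals cross. The second is ideal for every box and has size $p^{O(r+1)}$, where $r$ is the number of descents of the weights. The order of this exponent is optimal for $r\le\sqrt p/\log_2p$. Without restrictions on the box or the weights, linear optimization over the envelope is NP-hard and its description can require $2^{\Omega(p/\log p)}$ inequalities.
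\end{abstract}

\section{Introduction}

When a combinatorial decision is evaluated under several cost functions, a single solution is usually selected by aggregating them. The Ordered Weighted Average (OWA) of \citet{Yager1988}, known in location theory as the ordered median \citep{Nickel2005}, attaches one weight to the largest cost, another to the second largest, and so on. The maximum, the quantiles, the trimmed means and the Hurwicz criterion are all of this form. With non-increasing weights the operator is convex and can be modeled by linear programming \citep{Ogryczak2003,Chassein2015}. Other weights require binary variables, and the strength of the linear programming (LP) relaxation becomes the central issue.

\citet{FPP2013} developed a catalogue of formulations for general weights, building on \citet{Boland2006} and \citet{Galand2012}. Their main polyhedral results (Propositions 9 and 10 there) give the dimension of the basic formulation and list $2p-1$ inequalities as facets, where $p$ is the number of cost functions. They also derive valid inequalities from bounds $l_i\le C^ix\le u_i$ on the costs, and they name tighter LP bounds as a goal for further research.

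Later formulations exploit partial monotonicity of the weights \citep{Olender2016,Marin2020,Blanco2025}. The relaxations of ordered median models are analyzed by \citet{Labbe2017} and \citet{BlancoLaborda2025}. \citet{Gouvine2021} derives valid inequalities for a single quantile over a box, and \citet{QuLee2026} study convex hulls with one indicator variable for each ordering. The closest result to ours is the convexification theorem of \citet{Kim2022} for permutation-invariant sets. It yields the convex envelope of every OWA over a cube $[l,u]^p$. Its proof depends on symmetry, so it does not apply when the costs have individual bounds.

In this work we treat individual bounds, and we pass from families of facets to complete descriptions. For the basic formulation, we show that one of the two families of \citet{FPP2013} is in general not facet defining and give the facets that replace it. We then describe the entire convex hull over any box with $2^{O(p)}$ inequalities, or $O(p^3)$ for common bounds (Theorem \ref{th:hull}). Exponential size is unavoidable as soon as one extreme solution has distinct costs (Theorem \ref{th:exp}).

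The best LP bound can often be reached at a much lower price. For every box we give an ideal formulation whose size is polynomial when the weights decrease a bounded number of times (Theorem \ref{th:ideal}). It has size $O(p^3)$ for all the operators named above. For arbitrary weights we give a system of size $O(p^3)$ that describes the convex hull of the graph of the sorting map if and only if no two intervals $[l_i,u_i]$ cross (Theorem \ref{th:count}). This extends the case of the cube and covers, in particular, individual lower bounds with a common big-$M$. Finally, we prove that the exponent in the first construction has the right order, and that no compact formulation attains the envelope in all cases (Theorem \ref{th:lower}).

Section \ref{sec:def} fixes the notation and collects the tools. Section \ref{sec:basic} studies the polyhedron of the basic formulation. Section \ref{sec:sharp} presents the two new formulations, and Section \ref{sec:lower} the lower bounds and a summary. Section \ref{sec:concl} concludes.

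\section{Ordered Weighted Average Optimization with bounded costs}\label{sec:def}

Let $Q\subseteq\R^n$ be a non-empty finite set or polytope. Let $C$ be a matrix with rows $C^i$, $i\in P=\{1,\dots,p\}$, where $p\ge2$. For $y\in\R^p$, let $y^\downarrow$ be $y$ sorted in non-increasing order. Given weights $\omega\in\R^p_+$, put $\OWA_\omega(y)=\omega'y^\downarrow$. The OWA problem (OWAP) is $\min\{\OWA_\omega(Cx):x\in Q\}$.

We assume that all outcome vectors $y=Cx$, $x\in Q$, lie in a known box $B=\prod_{i\in P}[l_i,u_i]$. The distinct values among the bounds form the set
\[
V=\{v_0<v_1<\dots<v_{d-1}\},\qquad d\le 2p .
\]
A permutation matrix $z$ has $z_{ij}=1$ when cost $i$ is assigned to position $j$, and we then write $\sigma_j=i$.

\subsection{Sharp and ideal formulations}

Let $\env_{B,\omega}$ be the convex envelope of $\OWA_\omega$ over $B$. Its epigraph is the polyhedron
\[
E(B,\omega)=\conv\{(y,t):y\in B,\ t\ge\OWA_\omega(y)\}.
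\]
A \emph{relaxation based on $B$} is a linear system in $y\in B$ and further variables, together with a linear objective, such that every $y\in B$ extends to a solution of value at most $\OWA_\omega(y)$. Let $\rho(y)$ be the infimum of the objective for fixed $y$. The function $\rho$ is convex and does not exceed $\OWA_\omega$, so $\rho\le\env_{B,\omega}$. The relaxation, or a formulation giving rise to it, is \emph{sharp} if $\rho=\env_{B,\omega}$. A formulation is \emph{ideal} if its binary variables are integral at every vertex of its relaxation.

Both notions refer to the model of the operator, before it is linked to $Q$. If a sharp formulation is linked by $y=Cx$ to an LP relaxation $\bar Q$ of $Q$, its LP bound is
\begin{equation}\label{eq:bound}
\min\{\env_{B,\omega}(Cx):x\in\bar Q,\ Cx\in B\}.
\end{equation}
No relaxation based on $B$ gives a larger bound, for any $\bar Q$ and $C$. This comparison includes the formulations of \citet{FPP2013} with any constant $M$ and any reinforcements that are valid on all of $B$.

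\subsection{Auxiliary results}

The \emph{size} of a linear system is its number of inequalities. The extension complexity $\xc(K)$ of a polyhedron $K$ is the least size of a system whose solution set has $K$ as an affine image. It does not increase when $K$ is replaced by a face or by an affine image. We use two known lower bounds.
\begin{itemize}
\item[(R)] For even $n$, the perfect matching polytope of the complete graph $K_n$ has extension complexity $2^{\Omega(n)}$ \citep{Rothvoss2017}.
\item[(G)] There is an infinite family of graphs of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(n/\log n)}$, where $n$ is the number of nodes \citep[Theorem 1 and the comment following it]{Goos2018}.
\end{itemize}
The next two lemmas are standard. The second is an instance of disjunctive programming \citep{Balas1998}.

\begin{lemma}\label{lem:grid}
Let $W\subset\R$ be finite. If a polyhedron is defined by constraints of the forms $\zeta_a\le\zeta_b$, $\zeta_a\le w$ and $\zeta_a\ge w$ with $w\in W$, then all coordinates of its vertices belong to $W$.
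\end{lemma}

\begin{proof}
Suppose a feasible point has a coordinate of value $\alpha\notin W$. Moving all coordinates of value $\alpha$ by the same small amount, in either direction, preserves feasibility. So the point is not a vertex.
\end{proof}

Given a finite set $\mathcal T$ and numbers $a^\tau_{ij},b^\tau_{ij}$, consider the system
\begin{subequations}\label{eq:S}
\begin{align}
&\sum_{\tau\in\mathcal T}\lambda^\tau=1,\\
&\sum_{k\in P}z^\tau_{ik}=\sum_{k\in P}z^\tau_{ki}=\lambda^\tau && i\in P,\ \tau\in\mathcal T,\\
&z^\tau_{ij}\ge0,\qquad a^\tau_{ij}z^\tau_{ij}\le\xi^\tau_{ij}\le b^\tau_{ij}z^\tau_{ij} && i,j\in P,\ \tau\in\mathcal T,\\
&z=\sum_{\tau\in\mathcal T}z^\tau,\qquad y_i=\sum_{\tau\in\mathcal T}\sum_{j\in P}\xi^\tau_{ij} && i\in P.
\end{align}
\end{subequations}
If $a^\tau_{ij}>b^\tau_{ij}$, it forces $z^\tau_{ij}=\xi^\tau_{ij}=0$. A solution is \emph{pure} if, for some $\tau$, we have $\lambda^\tau=1$ and $z^\tau$ is a permutation matrix.

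\begin{lemma}\label{lem:pure}
Every solution of \eqref{eq:S} is a convex combination of pure solutions.
\end{lemma}

\begin{proof}
For each $\tau$ with $\lambda^\tau>0$, Birkhoff's theorem gives $z^\tau/\lambda^\tau=\sum_k\mu_k\Pi^k$ with permutation matrices $\Pi^k$ and positive $\mu_k$ summing to one. Give each cell $(i,j)$ used by $\Pi^k$ the value $\xi^\tau_{ij}/z^\tau_{ij}\in[a^\tau_{ij},b^\tau_{ij}]$. These pure solutions, with coefficients $\lambda^\tau\mu_k$, add up to the given one.
\end{proof}

\section{The basic formulation: facets and convex hull}\label{sec:basic}

Formulation $F^z_0$ of \citet{FPP2013} is
\begin{align*}
\min\ &\omega'\theta\\
\text{s.t. }&C^ix\le\theta_j+M(1-z_{ij}) && i,j\in P,\\
&\theta_1\ge\dots\ge\theta_p,\quad x\in Q,\quad z\text{ a permutation matrix}.
\end{align*}
Put $M_{ik}=\max_{x\in Q}(C^i-C^k)x$. We assume $M\ge M_{ik}$ for all $i,k$, which holds when the costs lie in $[0,M]$. The constraints with $z_{ij}=0$ are then implied by the others, since $C^ix\le C^{\sigma_j}x+M\le\theta_j+M$. Hence the domain is
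\[
\Omega^z=\{(x,z,\theta):x\in Q,\ z\text{ a permutation matrix},\ \theta_1\ge\dots\ge\theta_p,\ \theta_j\ge C^{\sigma_j}x\ (j\in P)\}.
\]
Their formulation $F^z$ has the same domain, and that of their $F^s$ is affinely equivalent to it.

\subsection{Facets for an arbitrary feasible set}

Proposition 10 of \citet{FPP2013} lists as facets the inequalities $\theta_j\ge\theta_{j+1}$ and
\begin{equation}\label{eq:old}
C^ix\le\theta_p+M(1-z_{ip}).
\end{equation}
The second family needs the following correction.

\begin{proposition}\label{pr:facet}
For every $i\in P$, the inequality
\begin{equation}\label{eq:new}
C^ix\le\theta_p+\sum_{k\ne i}M_{ik}z_{kp}
\end{equation}
defines a facet of $\conv\Omega^z$. Inequality \eqref{eq:old} defines a facet if and only if $M=M_{ik}$ for all $k\ne i$.
\end{proposition}

\begin{proof}
If $\sigma_p=k$, then $\theta_p\ge C^kx\ge C^ix-M_{ik}$. So \eqref{eq:new} is valid, and it is strict for large $\theta$. Let $F$ be its face. Take any $z$, let $k=\sigma_p$, and take any $x\in Q$ attaining $M_{ik}$. Then $F$ contains $(x,z,\theta)$ for $\theta_p=C^kx$ and all sufficiently large $\theta_1\ge\dots\ge\theta_{p-1}$. If $k=i$, every $x\in Q$ qualifies.

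Suppose that $a'x+\langle b,z\rangle+w'\theta=\beta$ holds on $F$. The points above give $w_1=\dots=w_{p-1}=0$. After subtracting a multiple of the equation of \eqref{eq:new}, we may assume $w_p=0$. Fixing a $z$ with $\sigma_p=i$ shows that $a'x$ is constant on $Q$. Since every $z$ occurs in $F$, the term $\langle b,z\rangle$ is constant too. Thus the equation holds on all of $\Omega^z$, and $F$ is a facet.

Inequality \eqref{eq:old} is the sum of \eqref{eq:new} and $0\le\sum_{k\ne i}(M-M_{ik})z_{kp}$. If all these coefficients vanish, the two inequalities coincide. If $M>M_{ik}$ for some $k\neq i$, the face of \eqref{eq:old} lies in $F\cap\{z_{kp}=0\}$, which is a proper face of $F$.
\end{proof}

\begin{example}
In Example 1 of \citet{FPP2013} the outcome vectors are $(5,2,6)$, $(2,4,7)$ and $(5,4,3)$. For $i=1$ and $M=7$, inequality \eqref{eq:old} reads $C^1x\le\theta_3+7z_{23}+7z_{33}$. The facet is $C^1x\le\theta_3+3z_{23}+2z_{33}$.
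\end{example}

\subsection{A complete description over a box}

Let $\Omega^z(B)$ be the domain $\Omega^z$ when $Q=B$ and $C$ is the identity, with points written $(y,z,\theta)$. Its valid inequalities are exactly those that can be deduced from the bounds alone. They apply to any $Q$ through $y=Cx$.

\begin{theorem}\label{th:hull}
Let $\mathcal T$ be the set of non-increasing vectors in $V^p$, and let $a^\tau_{ij}=l_i$ and $b^\tau_{ij}=\min\{u_i,\tau_j\}$. Then $\conv\Omega^z(B)$ is the projection onto $(y,z,\theta)$ of \eqref{eq:S} together with
\[
\theta=\sum_{\tau\in\mathcal T}\lambda^\tau\tau+\eta,\qquad\eta_1\ge\dots\ge\eta_p\ge0 .
\]
The size is $O\big(p^2\binom{p+d-1}{p}\big)$. This is $2^{O(p)}$ for every box and $O(p^3)$ for $B=[0,M]^p$.
\end{theorem}

\begin{proof}
The pure solutions with $\eta=0$ give exactly the points of $\Omega^z(B)$ with $\theta\in\mathcal T$. Adding $\eta$ to $\theta$ preserves $\Omega^z(B)$. By Lemma \ref{lem:pure}, the projection is contained in $\conv\Omega^z(B)$.

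Conversely, for fixed $z$ the feasible pairs $(y,\theta)$ form a pointed polyhedron. Its recession directions are the pairs $(0,\eta)$ with $\eta$ as in the statement. Its vertices have $\theta\in\mathcal T$ by Lemma \ref{lem:grid}. So the projection, which is convex, contains $\Omega^z(B)$.

Finally, $|\mathcal T|=\binom{p+d-1}{p}\le 2^{3p}$, and $|\mathcal T|=p+1$ when $d=2$.
\end{proof}

\subsection{The size of a complete description}

The next lower bound holds for each instance. It applies even when $Q$ is a single point.

\begin{theorem}\label{th:exp}
If $\conv Q$ has a vertex $x^0$ such that $Cx^0$ has $D$ distinct entries, then $\xc(\conv\Omega^z)\ge2^{\Omega(D)}$. In particular, $\xc(\conv\Omega^z(B))\ge2^{\Omega(d)}$ for every box, and $\xc(\conv\Omega^z(B))=2^{\Theta(p)}$ whenever the $l_i$ are distinct or the $u_i$ are distinct.
\end{theorem}

\begin{proof}
Let $y=Cx^0$ and $n=2\lfloor D/7\rfloor$. Choose $7n/2$ indices with distinct values. In decreasing order of value, name them
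\[
a_1,f_1,g_1,\ a_2,f_2,g_2,\ \dots,\ a_n,f_n,g_n,\ e_1,\dots,e_{n/2}.
\]
Assign the remaining indices to the first positions in a fixed way. Name the last $7n/2$ positions, in increasing order,
\[
b_1,\dots,b_n,\ s_1,\dots,s_{n/2},\ j_1,j_1',\ \dots,\ j_n,j_n' .
\]
For the chosen indices, allow only these assignments:
\[
\begin{array}{l|l|l|l}
a_v & f_v & g_v & e_h\\ \hline
j_v\text{, or }b_w\text{ with }w\ne v\ &\ j_v'\text{ or }b_v\ &\ j_v\text{ or any }s_k\ &\ \text{any }j_v'
\end{array}
\]
Setting $x=x^0$, and $z_{ij}=0$ for all other assignments, defines a face of $\conv\Omega^z$. On it the inequalities $\theta_j\ge\sum_iy_iz_{ij}$ are valid. Let $F$ be the subface where they are tight for $j=j_1,\dots,j_n$.

An allowed permutation occurs in $F$ if and only if the value at each position $j_v$ is at least every value placed later. Necessity follows from the ordering of $\theta$. For sufficiency take $\theta_j=\max_{k\ge j}y_{\sigma_k}$. By the order of the values, the condition fails exactly when, for some $v$, index $g_v$ is at $j_v$ and index $f_v$ is at $j_v'$.

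Draw an arc from $v$ to $w$ when $a_v$ is at $b_w$. Each node is the tail of at most one arc and the head of at most one arc. Node $v$ is a tail exactly when $g_v$ is at $j_v$, and a head exactly when $f_v$ is at $j_v'$. Hence in $F$ no node is both. The positions $s_k$ take $n/2$ of the indices $g_v$, so there are $n/2$ tails. The arcs therefore form a perfect matching of $K_n$.

Conversely, orient the edges of any perfect matching. For each arc $(v,w)$, place $a_v,f_v,g_v$ at $b_w,b_v,j_v$, place $a_w,f_w$ at $j_w,j_w'$, place $g_w$ at an unused $s_k$, and place an unused $e_h$ at $j_v'$. This permutation occurs in $F$.

So the linear map with components $z_{a_vb_w}+z_{a_wb_v}$ sends $F$ onto the perfect matching polytope of $K_n$, and (R) gives the bound. For a box, one of the vertices $l$ and $u$ has at least $d/2$ distinct entries. The upper bound is Theorem \ref{th:hull}.
\end{proof}

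In particular, $\conv\Omega^z$ has $2^{\Omega(p)}$ facets for every $Q\subseteq\{0,1\}^n$ that contains a solution with $p$ distinct costs.

\section{Sharp formulations and reinforcements for the OWAP}\label{sec:sharp}

We avoid the obstruction of Theorem \ref{th:exp} in two ways. The first keeps the variables $z$ and drops the ordering constraints that the objective makes unnecessary. The second convexifies only in the variables $(y,\theta)$.

\subsection{A formulation with thresholds between runs of weights}

A \emph{descent} of $\omega$ is a position $j<p$ with $\omega_j>\omega_{j+1}$. If there are $r$ descents, cutting after each of them splits $P$ into consecutive \emph{runs} $R_1,\dots,R_{r+1}$, and $\omega$ is non-decreasing on each run. Let $\Omega^\omega(B)$ be the set of $(y,z,\theta)$ such that $y\in B$, $z$ is a permutation matrix, $\theta_j=y_{\sigma_j}$ for all $j$, and $\theta_j\ge\theta_k$ whenever $j$ is in an earlier run than $k$.

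\begin{property}\label{pr:runs}
For every $y\in B$, $\min\{\omega'\theta:(y,z,\theta)\in\Omega^\omega(B)\}=\OWA_\omega(y)$.
\end{property}

\begin{proof}
The feasible vectors $\theta$ are obtained from $y^\downarrow$ by permuting entries within runs. The weights are non-decreasing on a run, so the non-increasing arrangement is cheapest by the rearrangement inequality.
\end{proof}

We enumerate the values that separate consecutive runs. Enumerating a threshold is a familiar device in $k$-sum and robust optimization \citep{Punnen1996,Bertsimas2003}, and the separate treatment of increases and decreases of the weights appears in \citet{Marin2020}.

Let $\mathcal T$ be the set of non-increasing vectors $\tau\in V^r$; for $r=0$ it consists of the empty vector. Put $\tau_0=v_{d-1}$, $\tau_{r+1}=v_0$ and
\[
a^\tau_{ij}=\max\{l_i,\tau_h\},\qquad b^\tau_{ij}=\min\{u_i,\tau_{h-1}\}\qquad(j\in R_h).
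\]
The formulation is
\begin{align*}
F^\omega:\quad\min\ &\omega'\theta\\
\text{s.t. }&\eqref{eq:S},\qquad\theta_j=\sum_{\tau\in\mathcal T}\sum_{i\in P}\xi^\tau_{ij}\quad(j\in P),\qquad z\in\{0,1\}^{p\times p}.
\end{align*}
Only the $p^2$ variables $z_{ij}$ are binary.

\begin{theorem}\label{th:ideal}
For every box $B$ and every $\omega$ with $r$ descents, $F^\omega$ has size $O\big(p^2\binom{d+r-1}{r}\big)$ and is ideal and sharp. Its feasible set projects onto $\Omega^\omega(B)$, and its LP relaxation projects onto $\conv\Omega^\omega(B)$. With $y=Cx$ and $x\in Q$, it is a formulation of the OWAP with LP bound \eqref{eq:bound}.
\end{theorem}

\begin{proof}
The size follows from $|\mathcal T|=\binom{d+r-1}{r}$. By Lemma \ref{lem:pure} every vertex of the relaxation is pure, so $F^\omega$ is ideal.

Fix a permutation matrix $z$, and let $K_z$ be the polytope of pairs $(y,\tau)\in B\times\R^r$ with
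\[
\tau_h\le y_{\sigma_j}\le\tau_{h-1}\qquad(j\in R_h,\ 1\le h\le r+1).
\]
Setting $\theta_j=y_{\sigma_j}$ and forgetting $\tau$ maps $K_z$ onto the slice of $\Omega^\omega(B)$ at $z$; for surjectivity take $\tau_h=\min_{j\in R_h}\theta_j$ for $h\le r$. In particular this slice is convex. The pure solutions with matrix $z$ correspond to the points of $K_z$ with $\tau\in\mathcal T$. These include all vertices of $K_z$, by Lemma \ref{lem:grid}. Together with Lemma \ref{lem:pure}, this shows that the relaxation projects onto $\conv\Omega^\omega(B)$.

If $z$ is binary, all pure solutions in a decomposition have this same $z$. Since the slice is convex, $(y,z,\theta)\in\Omega^\omega(B)$. Property \ref{pr:runs} now shows that $F^\omega$ models the OWAP.

By the same property, the least value of $\omega'\theta$ over $\conv\Omega^\omega(B)$ for fixed $y$ is the least value of $\sum_k\mu_k\OWA_\omega(y^k)$ over convex combinations $y=\sum_k\mu_ky^k$ of points of $B$. This is $\env_{B,\omega}(y)$.
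\end{proof}

\begin{remark}
The Hurwicz weights $(\alpha,0,\dots,0,1-\alpha)$, used in the experiments of \citet{FPP2013}, have at most one descent. So do the weights of quantiles, $k$-sums and trimmed means. For all of them $F^\omega$ has size $O(p^2d)=O(p^3)$ on every box.
\end{remark}

\subsection{A reinforcement with variables counting the costs above each bound}

We now allow arbitrary weights and study the graph of the sorting map,
\[
G(B)=\{(y,y^\downarrow):y\in B\}.
\]
Two intervals of $B$ \emph{cross} if $l_a<l_b<u_a<u_b$. The box is \emph{non-crossing} if no two of its intervals cross. Equivalently, any two intervals that share more than one point are nested. Examples are $\prod_i[l_i,M]$ and $\prod_i[0,u_i]$.

Number the costs so that
\begin{equation}\label{eq:length}
u_1-l_1\ge u_2-l_2\ge\dots\ge u_p-l_p .
\end{equation}
Let $T=\{1,\dots,d-1\}$ and $\Delta_t=v_t-v_{t-1}$. For $1\le j\le i\le p$ and $t\in T$, introduce a continuous variable $q^i_{jt}$. Its intended value is $1$ if at least $j$ of the first $i$ costs are at least $v_t$, and $0$ otherwise. With the constants $q^i_{0t}=1$ and $q^i_{i+1,t}=0$ for $i\ge0$, consider
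\begin{subequations}\label{eq:GT}
\begin{align}
&q^{i-1}_{jt}\le q^i_{jt}\le q^{i-1}_{j-1,t} && 1\le j\le i\le p,\ t\in T,\label{eq:GTa}\\
&q^i_{jt}=q^{i-1}_{j-1,t} && 1\le j\le i\le p,\ t\in T:\ v_t\le l_i,\label{eq:GTb}\\
&q^i_{jt}=q^{i-1}_{jt} && 1\le j\le i\le p,\ t\in T:\ v_t>u_i,\label{eq:GTc}\\
&q^i_{j,t+1}\le q^i_{jt} && 1\le j\le i\le p,\ 1\le t\le d-2,\label{eq:GTd}\\
&y_i=v_0+\sum_{t\in T}\Delta_t\sum_{j=1}^i\big(q^i_{jt}-q^{i-1}_{jt}\big) && i\in P,\\
&\theta_j=v_0+\sum_{t\in T}\Delta_tq^p_{jt} && j\in P.
\end{align}
\end{subequations}
The variables $q^p_{jt}$ are analogous to the covering variables of \citet{Marin2009}. Constraints \eqref{eq:GTa} and \eqref{eq:GTd} express, level by level, the interlacing rows of a Gelfand--Tsetlin pattern \citep{Gelfand1950}, and they define an order polytope \citep{Stanley1986}. It is classical that the patterns with a fixed longest row project onto a permutahedron. The next theorem determines when the projection remains exact after the individual bounds \eqref{eq:GTb}--\eqref{eq:GTc} are imposed.

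\begin{theorem}\label{th:count}
System \eqref{eq:GT} has size $O(p^2d)=O(p^3)$. For every box, its projection onto $(y,\theta)$ contains $\conv G(B)$. The projection equals $\conv G(B)$ if and only if $B$ is non-crossing.
\end{theorem}

\begin{proof}
\emph{Vertices.} Constraints \eqref{eq:GTa} imply $0\le q\le1$ and $q^i_{j+1,t}\le q^i_{jt}$. By Lemma \ref{lem:grid}, $q$ is binary at every vertex. For binary $q$, put $N_{it}=\sum_{j=1}^iq^i_{jt}$ and $N_{0t}=0$, so that $q^i_{jt}=1$ exactly when $N_{it}\ge j$. Constraints \eqref{eq:GTa}--\eqref{eq:GTd} are then equivalent to the following conditions:
\begin{itemize}
\item[(i)] $N_{it}-N_{i-1,t}\in\{0,1\}$, with value $1$ if $v_t\le l_i$ and value $0$ if $v_t>u_i$;
\item[(ii)] $N_{it}$ is non-increasing in $t$.
\end{itemize}
Moreover, $y_i=v_0+\sum_t\Delta_t(N_{it}-N_{i-1,t})$.

\medskip
\emph{Validity.} For $y\in B\cap V^p$, the array $N_{it}=|\{k\le i:y_k\ge v_t\}|$ satisfies (i)--(ii) and projects to $(y,y^\downarrow)$. On the part of $B$ where the coordinates follow a given order, the sorting map is linear. The vertices of this part lie in $V^p$ by Lemma \ref{lem:grid}. Hence the projection contains $\conv G(B)$.

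\medskip
\emph{Exactness for non-crossing boxes.} Fix an array $N$ satisfying (i)--(ii), with projection $(y,\theta)$. Let $Y_i$ be the set of vectors $\eta\in V^i$ such that $\eta_k\in[l_k,u_k]$ for all $k\le i$ and
\[
|\{k\le i:\eta_k\ge v_t\}|=N_{it}\qquad(t\in T).
\]
Every $\eta\in Y_p$ has $\eta^\downarrow=\theta$. So it suffices to prove, by induction on $i$, that $(y_1,\dots,y_i)\in\conv Y_i$. The case $i=0$ is trivial. For the inductive step it is enough to show that $(\eta,y_i)\in\conv Y_i$ for every $\eta\in Y_{i-1}$.

Let $A=\{k<i:l_i<\eta_k<u_i\}$. We claim that
\begin{equation}\label{eq:nest}
[l_i,u_i]\subseteq[l_k,u_k]\qquad(k\in A).
\end{equation}
Indeed, for $k\in A$ the interval $[l_k,u_k]$ contains an interior point of $[l_i,u_i]$ and is at least as long, by \eqref{eq:length}. So the two intervals share more than one point. They are therefore nested, and \eqref{eq:nest} follows.

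Let $a_1\ge\dots\ge a_s$ be the values $\eta_k$, $k\in A$, and let $c=|\{k<i:\eta_k\ge u_i\}|$. For $t\in T_i=\{t\in T:l_i<v_t\le u_i\}$, put
\[
\alpha_t=N_{i-1,t}-c=|\{h:a_h\ge v_t\}|,\qquad\beta_t=N_{it}-c .
\]
By (i) and (ii), we have $\alpha_t\le\beta_t\le\alpha_t+1\le s+1$, and $\beta_t$ is non-increasing. Define
\[
b_h=l_i+\sum_{t\in T_i:\ \beta_t\ge h}\Delta_t\qquad(h=1,\dots,s+1).
\]
Each sum runs over an initial segment of $T_i$. Hence $b_h\in V\cap[l_i,u_i]$, and exactly $\beta_t$ of the $b_h$ are at least $v_t$, for $t\in T_i$. The same formula with $\alpha_t$ in place of $\beta_t$ gives $a_h$ for $h\le s$. Consequently
\begin{equation}\label{eq:inter}
b_h\ge a_h\ge b_{h+1}\quad(1\le h\le s),\qquad
\sum_{h=1}^{s+1}b_h-\sum_{h=1}^sa_h=l_i+\sum_{t\in T_i}\Delta_t(\beta_t-\alpha_t)=y_i .
\end{equation}

Assign $b_1,\dots,b_{s+1}$ in any order to the indices in $A\cup\{i\}$, and keep the other coordinates of $\eta$. The resulting vector respects the bounds, by \eqref{eq:nest}. Its number of coordinates that are at least $v_t$ is $N_{i-1,t}+1$ if $v_t\le l_i$, is $c+\beta_t$ if $t\in T_i$, and is $N_{i-1,t}$ if $v_t>u_i$. In each case this equals $N_{it}$, so the vector belongs to $Y_i$.

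It remains to see that $(a_1,\dots,a_s,y_i)$ lies in the convex hull $\Pi$ of the permutations of $b$. We use the transfer argument of \citet{HLP1952}. Put $e_1=b_1$ and $e_{h+1}=e_h+b_{h+1}-a_h$. By \eqref{eq:inter} and induction, $e_h\ge b_h$ for all $h$, and $e_{s+1}=y_i$. Since $e_h\ge a_h\ge b_{h+1}$, the pair $(a_h,e_{h+1})$ is a convex combination of $(b_{h+1},e_h)$ and $(e_h,b_{h+1})$. Start from $(b_2,\dots,b_{s+1},e_1)\in\Pi$. For $h=1,\dots,s$, replace the $h$-th and last coordinates, which are $(b_{h+1},e_h)$, by $(a_h,e_{h+1})$. Each step stays in $\Pi$, because $\Pi$ is convex and invariant under transpositions. The final vector is $(a_1,\dots,a_s,y_i)$, which completes the induction.

\medskip
\emph{Failure for crossing boxes.} Suppose $l_a<l_b<u_a<u_b$. For $v\in V$, let $\chi(v)\in\{0,1\}^T$ have entry $1$ at $t$ exactly when $v_t\le v$. We define $N$ through its increments $(N_{kt}-N_{k-1,t})_{t\in T}$. Each index $k\ne a,b$ gets the increment $\chi(l_k)$.

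If $a<b$, give $a$ the increment $\chi(u_a)$ and give $b$ the increment $\chi(l_b)+\chi(u_b)-\chi(u_a)$. Condition (i) holds. Condition (ii) holds because every row of $N$ is a sum of vectors $\chi(v)$. The projected point has $y_k=l_k$ for $k\ne a,b$, $y_a=u_a$ and $y_b=l_b+u_b-u_a<u_b$. Its vector $\theta$ lists in order the numbers $l_b$, $u_b$ and $l_k$ ($k\ne a,b$). Thus $\theta_j=u_b$ for $j=1+|\{k\ne a,b:l_k\ge u_b\}|$.

Assume this point is a convex combination, with positive coefficients, of points $(\eta,\eta^\downarrow)\in G(B)$. Each of them has $\eta_k=y_k$ for $k\ne b$, since these coordinates are at a bound. Hence $\eta^\downarrow_j\le u_b$, with equality only if $\eta_b=u_b$. As $\theta_j=u_b$, we obtain $y_b=u_b$, a contradiction.

If $b<a$, use the increments $\chi(l_b)$ for $b$ and $\chi(l_a)+\chi(u_a)-\chi(l_b)$ for $a$. Now $y_a>l_a$ and all other coordinates are at a bound. For $j=1+|\{k\ne a,b:l_k\le l_a\}|$, the $j$-th smallest entry of $\theta$ is $l_a$. The same argument forces $y_a=l_a$, again a contradiction.
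\end{proof}

\begin{corollary}\label{cor:sharp}
Adding \eqref{eq:GT} and $y=Cx$ to $F^z_0$ or $F^z$ gives a formulation of the OWAP with no new binary variables. If $B$ is non-crossing and $M\ge v_{d-1}-v_0$, this formulation is sharp for every $\omega$.
\end{corollary}

\begin{proof}
The new constraints keep every solution with $\theta=(Cx)^\downarrow$, so the formulation remains valid. If $M\ge v_{d-1}-v_0$, its relaxation is based on $B$, so $\rho\le\env_{B,\omega}$. If $B$ is non-crossing, the relaxation forces $(y,\theta)\in\conv G(B)$, and hence $\omega'\theta\ge\env_{B,\omega}(y)$.
\end{proof}

\begin{example}
Let $B=[0,4]\times[0,1]$, $\omega=(0,1)'$, $M=4$ and $y=(2,1)'$. The relaxation of $F^z$ admits $z_{11}=z_{22}=3/4$ and $\theta=(3,0)'$, of value $0$. The point $(y,\theta)$ satisfies the position bounds $\theta_1\le4$ and $\theta_2\le1$. It also lies in $\conv G([0,4]^2)$, so convexification over the enclosing cube does not remove it. In \eqref{eq:GT} we have $y_1=q^1_{11}+3q^1_{12}\le4q^1_{11}$ and $y_2=q^2_{11}+q^2_{21}-q^1_{11}$. Therefore
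\[
\theta_2=q^2_{21}\ge y_1/4+y_2-1=1/2 .
\]
\end{example}

\begin{remark}
Linear optimization over \eqref{eq:GT} is a closure problem \citep{Picard1976}. Thus any OWA plus any linear function can be minimized over a non-crossing box by one minimum cut computation.
\end{remark}

\section{Lower bounds on the size of sharp formulations}\label{sec:lower}

The formulations of Section \ref{sec:sharp} restrict either the weights or the box. We now show that some restriction is needed, whatever variables are used.

\subsection{Encoding a selection problem}

A \emph{selection instance} consists of finitely many \emph{elements} $e$, with integer demands $b_e\ge0$, and finitely many \emph{groups} $g$. A group is a non-empty list of \emph{options}. Each option of $g$ is a multiset of elements of the same size $m_g\ge1$. A \emph{solution} chooses one option from each group so that every element $e$ is used exactly $b_e$ times.

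Let $n_e$ be the total number of occurrences of $e$ in all options, and let $p=\sum_en_e$. The instance is \emph{balanced} if $b_e\le n_e$ for all $e$ and $\sum_eb_e=\sum_gm_g$. Every instance that has a solution is balanced.

\begin{lemma}\label{lem:encode}
From a balanced instance one can construct in polynomial time a box $B\subset\R^p_+$ with integer bounds, positive integer weights $\omega$, and an affine function $L$, such that:
\begin{itemize}
\item[(a)] the intervals of $B$ have a common point;
\item[(b)] the number of descents of $\omega$ is the number of groups with $m_g\ge2$;
\item[(c)] $\OWA_\omega+L\ge0$ on $B$, and an affine map sends its zeros onto the incidence vectors of the solutions.
\end{itemize}
Consequently, the convex hull of these incidence vectors is an affine image of a face of $E(B,\omega)$.
\end{lemma}

\begin{proof}
Use consecutive integers $1,2,\dots,K$ as labels: first a label $\gamma_e$ for each element, then a label $\gamma_o$ for each option, with the options of each group labeled consecutively. For every occurrence of an element $e$ in an option $o$, create a cost index $i$ with $[l_i,u_i]=[\gamma_e,\gamma_o]$. This gives (a).

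The \emph{zone} of an element $e$ is $\{\gamma_e\}$ and has capacity $n_e-b_e$. The zone of a group $g$ is the interval spanned by the labels of its options and has capacity $m_g$. List the zones from left to right as $Z_1,\dots,Z_H$. The capacities add up to $p$, because the instance is balanced. Split the positions $1,\dots,p$ into consecutive, possibly empty, blocks whose lengths are the capacities of $Z_H,Z_{H-1},\dots,Z_1$. Let $h(j)$ be the number of the zone associated with position $j$. Let $J_g$ be the block of group $g$, and $j_g$ its first position.

Let $\varphi$ be a convex function on $[1,K]$ whose derivative is continuous, equals $h$ on $Z_h$, and is linear between consecutive zones. Let $\ell_h$ be its tangent of slope $h$. Then $\varphi\ge\ell_h$, with equality exactly on $Z_h$. Let $c_i$ be the affine function that agrees with $\varphi$ at $l_i$ and $u_i$. These two points lie in different zones, so $\varphi$ is not affine between them. Hence $c_i\ge\varphi$ on $[l_i,u_i]$, with equality only at the endpoints.

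For $y\in B$ and $\theta=y^\downarrow$, define
\[
\Psi(y)=\sum_{i\in P}\big(c_i(y_i)-\varphi(y_i)\big)+\sum_{j\in P}\big(\varphi(\theta_j)-\ell_{h(j)}(\theta_j)\big)+\sum_g\sum_{j\in J_g}(\theta_{j_g}-\theta_j).
\]
Every summand is non-negative. Since $\theta$ is a permutation of $y$, the terms in $\varphi$ cancel. Adding $(H+2)(\sum_j\theta_j-\sum_iy_i)=0$ gives $\Psi=\OWA_\omega+L$, where $L$ is affine and
\[
\omega_j=H+2-h(j)+\varepsilon_j,\qquad
\varepsilon_j=\begin{cases}m_g-1&j=j_g,\\-1&j\in J_g\setminus\{j_g\},\\0&j\text{ in the block of an element.}\end{cases}
\]
These weights are positive integers. From one non-empty block to the next, $h(j)$ decreases and $\varepsilon_j$ passes from a non-positive to a non-negative value, so there is no descent. Inside the blocks, the descents are the positions $j_g$ with $m_g\ge2$. This gives (b).

We have $\Psi(y)=0$ exactly when three conditions hold: every $y_i$ is an endpoint of its interval, every zone contains as many coordinates as its capacity, and the coordinates in the zone of each group are equal. In that case the zone of $g$ contains $m_g$ coordinates, all equal to one label $\gamma_o$. Exactly $m_g$ indices have $\gamma_o$ as an endpoint, namely those of option $o$. So all indices of $o$ are at their upper bounds, and all other indices of $g$ are at their lower bounds. The zone of $e$ contains $n_e-b_e$ coordinates, so the options chosen in this way use $e$ exactly $b_e$ times.

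Conversely, given a solution, put the indices of the chosen options at their upper bounds and all others at their lower bounds. The three conditions then hold. For each option, fix one of its indices $i$; the affine function $(y_i-l_i)/(u_i-l_i)$ indicates whether the option is chosen. This gives (c). The face in the last statement is defined by the valid inequality $t+L(y)\ge0$.
\end{proof}

\subsection{Hardness and size bounds}

\begin{theorem}\label{th:lower}
The following statements hold, even for positive integer weights and boxes whose intervals have a common point.
\begin{enumerate}
\item Minimizing the sum of an OWA and a linear function over a box is NP-hard.
\item There is a constant $\kappa>0$ such that, for all large $p$ and all integers $1\le r\le\sqrt p/\log_2p$, some box in $\R^p$ and some weights with $r$ descents admit no sharp relaxation of size less than $p^{\kappa r}$.
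\item For infinitely many $p$, there are a box in $\R^p$ and weights for which every sharp relaxation has size $2^{\Omega(p/\log p)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We reduce from three-dimensional matching \citep{Karp1972}, on three disjoint sets of equal size. The members of the second and third sets are the elements, each with demand $1$. Each member of the first set defines a group, whose options are the pairs that complete it to a given triple. We may assume that every member occurs in some triple, so the instance is balanced. By Lemma \ref{lem:encode}, a perfect matching exists if and only if the minimum of $\OWA_\omega+L$ over $B$ is $0$.

\medskip
A sharp relaxation of size $S$ gives $\xc(E(B,\omega))\le S+1$, by requiring $t$ to be at least the objective. For the other two statements it therefore suffices to give selection instances whose solution polytopes have large extension complexity.

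\medskip
2. Let $s$ be the largest even integer not exceeding $\frac14\log_2p$, and let $n=rs$. For $p\ge2^8$ we have $s\ge\frac18\log_2p$. For each node $v$ of $K_n$, create elements $v^+$ and $v^-$ with demand $1$. Add an element $*$ with demand $n$. Partition the nodes into $r$ sets of size $s$, and create two kinds of groups.
\begin{itemize}
\item Each set $W$ of the partition has a group with one option for each $U\subseteq W$. This option consists of $v^+$ and $v^-$ for all $v\in U$, together with $2(s-|U|)$ copies of $*$.
\item Each node $v$ has a group with the $n$ options $\{v^+\}$ and $\{w^-\}$, $w\ne v$.
\end{itemize}
In a solution, let $U^*$ be the union of the chosen sets $U$. A node $v\in U^*$ cannot choose $\{v^+\}$, so it chooses some $\{w^-\}$ with $w\notin U^*$. A node $w\notin U^*$ must choose $\{w^+\}$, and $\{w^-\}$ is chosen by exactly one node. Thus the pairs $\{v,w\}$ in which $v$ chooses $\{w^-\}$ form a perfect matching. Every perfect matching arises by putting one end of each edge in $U^*$, and then $*$ is used $n$ times. So the solution polytope maps linearly onto the perfect matching polytope of $K_n$.

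The number of occurrences is $2s\,r\,2^s+n^2\le p^{3/4}/2+p/16\le p$. We raise it to exactly $p$ by adding new elements of demand $1$, each with its own group whose only option is that element. Exactly $r$ groups have $m_g\ge2$. Lemma \ref{lem:encode} and (R) give $\xc(E(B,\omega))\ge2^{\Omega(rs)}=p^{\Omega(r)}$.

\medskip
3. Take a graph from (G), with $n$ nodes and degrees at most $\delta$. The elements are the edges, with demand $1$, and $*$, with demand $\delta n$. Each node has a group with two options of size $\delta$. The first consists of its incident edges, completed with copies of $*$. The second consists of $\delta$ copies of $*$. Each edge $e$ has a group with the options $\{e\}$ and $\{*\}$.

In a solution, the nodes that choose their first option form a stable set. Conversely, every stable set extends to a solution: the edge groups supply the uncovered edges, and the demand of $*$ is then met by counting. Since $2\delta n\le p\le3\delta n$, Lemma \ref{lem:encode} and (G) give the bound.
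\end{proof}

\subsection{Formulations summary}

Since $\binom{d+r-1}{r}\le(2p)^r$, Theorems \ref{th:ideal} and \ref{th:lower} show that the worst-case size of a smallest sharp formulation is $p^{\Theta(r)}$ for $1\le r\le\sqrt p/\log_2p$. Particular weights, such as the non-increasing ones, can be easier. Table \ref{tab:sum} collects the results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Object & Box & Weights & Size & Theorems\\
\hline
$\conv\Omega^z(B)$ & $[0,M]^p$ & any & $O(p^3)$ & \ref{th:hull}\\
$\conv\Omega^z(B)$ & distinct $l_i$ or distinct $u_i$ & any & $2^{\Theta(p)}$ & \ref{th:hull}, \ref{th:exp}\\
\hline
Sharp formulation & non-crossing & any & $O(p^3)$ & \ref{th:count}\\
Ideal and sharp & any & $r\le1$ & $O(p^3)$ & \ref{th:ideal}\\
Ideal and sharp & any & $1\le r\le\sqrt p/\log_2p$ & $p^{\Theta(r)}$ & \ref{th:ideal}, \ref{th:lower}\\
Sharp formulation & any & any & $2^{\Omega(p/\log p)}$ to $2^{O(p)}$ & \ref{th:ideal}, \ref{th:lower}\\
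\hline
\end{tabular}
\caption{Sizes of descriptions with auxiliary variables. The last two rows refer to the worst case.}\label{tab:sum}
\end{table}

\section{Conclusions}\label{sec:concl}

We have described the convex hull of the basic OWAP formulation over every box and determined the order of its exponent for distinct bounds. The best LP bound obtainable from bounds on the costs is reached with $O(p^3)$ constraints if the intervals do not cross or the weights have at most one descent. In general it requires nearly exponential size.

The optimality statements concern the information contained in the box. Inequalities that use the structure of $Q$, such as \eqref{eq:new}, may still improve the bound. The formulations have not been tested computationally. It remains open whether the factor $\log p$ in the third statement of Theorem \ref{th:lower} can be removed, and whether non-crossing boxes admit a description of subcubic size.

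\end{document}
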